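\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathbb{N}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\zero}{\mathbf{0}}

\title{Complexity and randomness relative to majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary sequence is $\Pi^1_1$-random if and only if every function $\N\to\N$ has a majorant relative to which this sequence is Martin-L\"of random. The maximal Kolmogorov complexity of a string relative to the majorants of a sufficiently large function is its $\Pi^1_1$-complexity, up to $O(1)$. In the limit over computable functions and their computable majorants (with bounded randomness deficiency in the case of sequences) we get randomness and complexity with oracle $\zero''$. We also characterize $\Pi^1_1$-randomness in terms of the plain unrelativized complexity of prefixes.
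\end{abstract}

Let $f$ and $g$ be total functions from $\N$ to $\N$. We call $g$ a \emph{majorant} of $f$, and write $g>f$, if $g(i)>f(i)$ for all $i$. If finitely many exceptions are allowed, we call $g$ a \emph{weak majorant}. Answering a question of Milovanov, Shen~\cite{shen} proved that the shortest program for a common majorant of all total computable functions of complexity at most $n$ has length $2^{n+O(1)}$, while $n+O(1)$ bits suffice for a weak one. So a function can be forced to carry a lot of information just by being large. We ask what this information is: \emph{Which strings become simple, and which sequences become non-random, relative to every sufficiently large function}?

For large \emph{numbers} the answers are well known. Vereshchagin~\cite{ver} proved that
\[
\limsup_{n\to\infty} C(x\mid n)=C^{\zero'}(x)+O(1).
\]
Miller~\cite{miller} and Nies, Stephan and Terwijn~\cite{nst} proved that a sequence $X$ is random with oracle $\zero'$ if and only if $C(X\res n)\ge n-O(1)$ for infinitely many $n$; here $X\res n$ is the prefix of length $n$. The connection between these two results is explained in~\cite{bmsv}. For large \emph{functions} there is a classical theorem about computability: a set is computable from all majorants of some function if and only if it is hyperarithmetical (see Solovay~\cite{solovay}). One could guess from it that the sequences that resist large functions are those that are random with all hyperarithmetical oracles. We will see that a strictly stronger property is needed.

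Let us fix the notation. Functions are total unless stated otherwise. By $C^g$ and $K^g$ we denote plain and prefix complexity with oracle $g$; the same optimal machines are used for all oracles. Programs are natural numbers in some fixed G\"odel numbering. A binary sequence $X$ is \emph{$c$-random with oracle $g$} if $K^g(X\res n)\ge n-c$ for all $n$. It is Martin-L\"of random with oracle $g$ if this happens for some $c$. Martin-L\"of randomness with oracle $\zero''$ is called \emph{$3$-randomness}.

A set of finite objects or of sequences is $\Pi^1_1$ if it is defined by a formula $\forall h\,\Phi$, where $h$ ranges over functions and $\Phi$ is arithmetical. Replacing computable decompressors by partial functions with $\Pi^1_1$ graphs, we get the plain and prefix \emph{$\Pi^1_1$-complexities} $C^\Pi$ and $K^\Pi$. Two notions of randomness appear at this level (Hjorth and Nies~\cite{hn}):
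\begin{itemize}
\item $X$ is \emph{$\Pi^1_1$-Martin-L\"of random} if $K^\Pi(X\res n)\ge n-O(1)$ for all $n$;
\item $X$ is \emph{$\Pi^1_1$-random} if it belongs to no $\Pi^1_1$ set of uniform measure $0$.
\end{itemize}
The second notion is strictly stronger than the first one, and the first one is strictly stronger than Martin-L\"of randomness with all hyperarithmetical oracles~\cite[Chapter~9]{nies}.

Here is the answer for strings.

\begin{theorem}\label{th:strings}
The following equalities hold up to $O(1)$ terms that depend neither on the string $x$ nor on the function $f$.
\begin{itemize}
\item[\textup{(a)}] For every $f$, the maximum of $C^g(x)$ over all weak majorants $g$ of $f$ equals $C(x)$.
\item[\textup{(b)}] If $f$ and $g$ range over computable functions, then
\[
\min_f\,\max_{g>f}\,C^g(x)=C^{\zero''}(x).
\]
The same is true if the inner maximum is replaced by the maximum of $C(x\mid p)$ over all programs $p$ that compute majorants of $f$.
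\item[\textup{(c)}] There is a function $f_0$ such that for every $f\ge f_0$, with $g$ ranging over all functions,
\[
\max_{g>f}\,C^g(x)=C^\Pi(x),\qquad \max_{g>f}\,K^g(x)=K^\Pi(x).
\]
\end{itemize}
\end{theorem}

Part (c) suggests that the answer for sequences should be $\Pi^1_1$-Martin-L\"of randomness. This guess is also wrong, as part (b) of the next theorem, our main result, shows.

\begin{theorem}\label{th:sequences}
Let $X$ be a binary sequence.
\begin{itemize}
\item[\textup{(a)}] $X$ is $3$-random if and only if there is $c$ such that every computable function has a computable majorant $g$ for which $X$ is $c$-random with oracle $g$.
\item[\textup{(b)}] $X$ is $\Pi^1_1$-random if and only if every function has a majorant $g$ for which $X$ is Martin-L\"of random with oracle $g$. In this case one can achieve $c$-randomness with the same $c$ for all functions. Moreover, it is enough to check the condition for one function $f_0$ that does not depend on $X$.
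\end{itemize}
\end{theorem}

Take $f_0$ large enough for both theorems. Then the two higher notions of randomness differ only in the order of quantifiers:
\begin{align*}
X\text{ is $\Pi^1_1$-Martin-L\"of random}&\iff \exists c\ \forall n\ \exists g>f_0\quad K^g(X\res n)\ge n-c,\\
X\text{ is $\Pi^1_1$-random}&\iff \exists c\ \exists g>f_0\ \forall n\quad K^g(X\res n)\ge n-c.
\end{align*}

One can get rid of oracles altogether. Consider the set of incompressible lengths
\[
G_c(X)=\{n : C(X\res n)\ge n-c\}.
\]
As we have said, randomness with oracle $\zero'$ means that this set is infinite for some~$c$. Stronger notions of randomness correspond to stronger notions of largeness. For a function $g$, let $z(g)$ be the $2$-adic integer whose digits, starting from the lowest one, are
\[
0^{g(0)}\,1\,0^{g(1)}\,1\,0^{g(2)}\,1\ldots
\]
It is a \emph{limit point} of a set $G\subset\N$ if for every $m$ some element of $G$ has the same $m$ lowest binary digits as $z(g)$.

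\begin{theorem}\label{th:prefixes}
Let $X$ be a binary sequence.
\begin{itemize}
\item[\textup{(a)}] $X$ is $3$-random if and only if there is $c$ such that every computable function has a majorant computed by a program from $G_c(X)$.
\item[\textup{(b)}] $X$ is $\Pi^1_1$-random if and only if there is $c$ such that $G_c(X)$ has arbitrarily sparse limit points: every function has a majorant $g$ for which $z(g)$ is a limit point of $G_c(X)$.
\end{itemize}
\end{theorem}

It was known that randomness with each of the oracles $\zero',\zero'',\ldots$ is determined by the unrelativized complexities of prefixes (Miller and Yu~\cite{my}; see also~\cite{dlnt}), so part (a) is a new criterion of a known type. We do not know of an earlier criterion of this type for $\Pi^1_1$-randomness.

\medskip

The three theorems are proved together. We use the basic properties of $\Pi^1_1$ sets (tree normal form, measurability, closure under number quantifiers; see~\cite{mosch}) and three more standard facts. To state the first one, define a \emph{test} as an oracle algorithm that gets a number $d$ and enumerates binary strings in such a way that, for every oracle $g$, the set $V^g_d$ of sequences having an enumerated prefix has measure at most $2^{-d}$. Any enumerating algorithm becomes a test after \emph{trimming}, i.e., if we stop it just before this bound is violated.
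\begin{itemize}
\item[(F1)] For every test and every $c$ there is $d$ such that, for all $g$, no sequence in $V^g_d$ is $c$-random with oracle $g$. This is the Levin--Schnorr theorem, whose proof is uniform in the oracle~\cite{dh}.
\item[(F2)] If the sets $A_c$ are uniformly $\Sigma^0_3$ (not necessarily open) and $A_c$ has measure at most $2^{-c}$, then $\bigcap_c A_c$ contains no $3$-random sequence (Kurtz and Kautz; see~\cite[Section~6.8]{dh}).
\item[(F3)] Let $W$ be a $\Pi^1_1$ set of pairs $(x,n)$. If $\sum_{(x,n)\in W}2^{-n}\le 1$, then $K^\Pi(x)\le n+O(1)$ for all $(x,n)\in W$~\cite{hn}. If for each $n$ there are at most $2^n$ pairs $(x,n)$ in $W$, then $C^\Pi(x)\le n+O(1)$ for all $(x,n)\in W$.
\end{itemize}
The last claim is proved as for enumerable sets. By the stage comparison theorem~\cite{mosch}, $W$ has a well-ordering in which the set of predecessors of $a\in W$ is $\Delta^1_1$ uniformly in $a$. Map the $n$-bit notation of $j$ to $x$ if $(x,n)$ belongs to $W$ and has exactly $j$ predecessors with second component $n$. This decompressor has a $\Pi^1_1$ graph.

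We start with what majorants can do. The first two parts of the following lemma are folklore. The third one is the classical argument that approximates an analytic set by compact subsets (see~\cite{kechris}), read as a construction of a test. Note that different majorants produce different open sets; this is why Solovay's theorem is not an obstacle.

\begin{lemma}\label{lem:can}
\leavevmode
\begin{itemize}
\item[\textup{(a)}] There is an oracle algorithm with the following property: for every finite set of queries to $\zero''$ there is a computable $f$ such that the algorithm answers these queries correctly with every oracle $g>f$.
\item[\textup{(b)}] For every $\Pi^1_1$ set $W\subset\N$ there are a function $f$ and an algorithm that enumerates $W$ with every oracle $g>f$.
\item[\textup{(c)}] For every $\Pi^1_1$ set $N$ of measure $0$ there are a function $f$ and a test such that $N\subset V^g_d$ for all $d$ and all $g>f$.
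\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume that the queries have the form ``is program $e$ total?'' Answer ``yes'' if for each $i\le g(0)$ the program $e$ terminates on $i$ within $g(i+1)$ steps. If $e$ is total, the answer is correct as soon as $g(i+1)$ exceeds the running time of $e$ on $i$ for all~$i$. Otherwise it is correct as soon as $g(0)$ exceeds the first input where $e$ is undefined. In both cases it is enough for $g$ to be a majorant of some computable function. For several queries, take the maximum of these functions.

(b) There are uniformly decidable trees $T_e$ of finite sequences of natural numbers such that $e\notin W$ if and only if $T_e$ has an infinite branch. Choose a branch $h_e$ for each $e\notin W$. Take $f$ such that $f(i+e)\ge h_e(i)$ for all $i$ and all $e\notin W$; there are only finitely many conditions on each value of $f$. Given $g>f$, consider the subtree of $T_e$ formed by the sequences $\tau$ such that $\tau(i)\le g(i+e)$ for all $i<|\tau|$. If $e\notin W$, it contains the branch $h_e$. If $e\in W$, it is finite by K\"onig's lemma, and with oracle $g$ we eventually see that one of its levels is empty.

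(c) There is a decidable relation $R(w,\tau)$ between binary strings $w$ and sequences $\tau$ of natural numbers of the same length, preserved when both are cut to a smaller length, such that
\[
X\notin N\iff \exists h\,\forall k\ R(X\res k,h\res k).
\]
Call such an $h$ a \emph{witness} for $X$. Given $d$ and oracle $g$, we proceed as follows:
\begin{quote}
\emph{at stage $k$, enumerate all $k$-bit strings $w$ for which there is no $\tau$ of length $k$ such that $R(w,\tau)$ and $\tau(i)\le g(i+d)$ for all $i<k$.}
\end{quote}
The set of sequences covered at stage $k$ grows with $k$. A sequence that is never covered has a witness by K\"onig's lemma. So $N$ is covered, whatever $g$ is. We have to show that for large $g$ the covered set has measure at most $2^{-d}$; then trimming changes nothing for these $g$.

For a finite sequence $\sigma$, let $S_\sigma$ be the set of all $X$ that have a witness $h$ with $h(i)\le\sigma(i)$ for all $i<|\sigma|$. These sets are analytic, hence measurable. For the empty sequence $\Lambda$ the set $S_\Lambda$ has measure $1$. Each $S_\sigma$ is the increasing union of the sets $S_{\sigma m}$, where $\sigma m$ is $\sigma$ with a number $m$ appended. So we can choose the values of a function $f_d$ one by one in such a way that $S_{f_d\res k}$ has measure greater than $1-2^{-d}$ for all $k$. Take $f$ such that $f(i+d)\ge f_d(i)$ for all $i$ and $d$. If $g>f$, the set covered at stage $k$ is disjoint from $S_{f_d\res k}$, so its measure is less than $2^{-d}$. The increasing union of these sets has measure at most $2^{-d}$.
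\end{proof}

Now we show that majorants can do nothing more. In the next two lemmas we consider one of two spaces with a measure $\mu$. The first is the Cantor space with the uniform measure. The second is a decidable set of finite objects with computable positive rational weights; there ``effectively open'' means ``enumerable''. The bound $\varepsilon$ is any positive real number. Both lemmas are uniform: if the given family depends on an additional integer parameter, then $A$ belongs to the stated class uniformly in this parameter.

The first lemma is a transfinite version of Fatou's lemma. Its relative in set theory is the theorem that Laver forcing preserves outer measure (see~\cite{js}).

\begin{lemma}\label{lem:all}
Let $B_\sigma$ be uniformly arithmetical sets indexed by finite sequences of natural numbers. Assume that $B_\sigma\subset B_{\sigma m}$ and $\mu(B_\sigma)\le\varepsilon$ for all $\sigma$ and $m$. Then there is a $\Pi^1_1$ set $A$ with $\mu(A)\le\varepsilon$ that has the following property: if $X\notin A$, then every function has a majorant $g$ such that $X\notin\bigcup_k B_{g\res k}$.
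\end{lemma}

\begin{proof}
For a point $X$ consider the following infinite game. In each round Bob names a number, and Alice replies with a bigger one. Alice loses if at some moment $X\in B_\sigma$, where $\sigma$ is the sequence of her replies so far.

Call a set of finite sequences a \emph{wide tree} if it contains $\Lambda$, is closed under taking prefixes, and each of its elements has infinitely many children in it. Let $A$ be the set of all $X$ such that every wide tree contains some $\sigma$ with $X\in B_\sigma$. This definition has one universal quantifier over trees followed by an arithmetical condition, so $A$ is $\Pi^1_1$. If $X\notin A$, there is a wide tree without losing positions, and Alice wins by staying inside it. If Bob names $f(0),f(1),\ldots$, her replies form the required majorant of $f$.

It remains to estimate $\mu(A)$. For countable ordinals $\alpha$ define Borel sets $B^\alpha_\sigma$ by
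\[
B^0_\sigma=B_\sigma,\qquad
B^{\alpha+1}_\sigma=\liminf_{m\to\infty}B^\alpha_{\sigma m},\qquad
B^\lambda_\sigma=\bigcup_{\alpha<\lambda}B^\alpha_\sigma\ \text{ for limit }\lambda.
\]
Here $\liminf$ is the set of points that belong to all but finitely many of the sets. Our assumption gives $B^0_\sigma\subset B^1_\sigma$ for all $\sigma$. The operation applied at successor steps is monotone, so by induction all the sets $B^\alpha_\sigma$ grow with $\alpha$. Another induction shows that $\mu(B^\alpha_\sigma)\le\varepsilon$: at successor steps we use Fatou's lemma, and at limit steps we have a countable increasing union.

For a given $\sigma$, the strict inequality $\mu(B^\alpha_\sigma)<\mu(B^{\alpha+1}_\sigma)$ holds only for countably many $\alpha$, since the corresponding open intervals of reals are disjoint. There are countably many $\sigma$ and uncountably many countable ordinals. So we can fix $\alpha$ for which the set
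\[
E=\bigcup_\sigma\,\bigl(B^{\alpha+1}_\sigma\setminus B^\alpha_\sigma\bigr)
\]
has measure $0$. Let $X\notin E\cup B^\alpha_\Lambda$, and call $\sigma$ \emph{safe} if $X\notin B^\alpha_\sigma$. The empty sequence is safe. If $\sigma$ is safe, then $X\notin B^{\alpha+1}_\sigma$, so $\sigma$ has infinitely many safe children. Thus the sequences all of whose prefixes are safe form a wide tree. We have $X\notin B_\sigma$ for every $\sigma$ in this tree, so $X\notin A$. Therefore $A\subset E\cup B^\alpha_\Lambda$, and $\mu(A)\le\varepsilon$.
\end{proof}

The second lemma deals with computable majorants. The difficulty here is that the text of a program may reveal more than its values do. We use programs that watch what is being deduced from their own text. This idea goes back to the continuity theorem of Kreisel, Lacombe, Shoenfield and Tseitin; see~\cite{hr} for a recent use.

\begin{lemma}\label{lem:programs}
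Let $U_p$ be uniformly effectively open sets indexed by programs, and let $\mu(U_p)\le\varepsilon$ for all $p$. Then there is a $\Sigma^0_3$ set $A$ with $\mu(A)\le\varepsilon$ that has the following property: if $X\notin A$, then every computable function has a majorant computed by a program $p$ such that $X\notin U_p$.
\end{lemma}

\begin{proof}
Let $Q=(q_1,\ldots,q_m)$ be a list of programs, not necessarily total, and let $e$ be a program without input that emits signals from time to time. The \emph{level} of the pair $(Q,e)$ is initially $m$, and each signal decreases it by $1$ until it reaches $0$. Let $r_t$ be the level after $t$ steps of $e$; we call $\lim_t r_t$ the \emph{final level}. Given $Q$ and $e$, we can compute a program $p(Q,e)$ that works as follows:
\begin{quote}
\emph{on input $i$, find the first $t$ such that $q_1,\ldots,q_{r_t}$ all terminate on $i$ within $t$ steps, and return the sum of their outputs plus $1$.}
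\end{quote}
If the final level is $s$ and $q_1,\ldots,q_s$ are total, then $p(Q,e)$ computes a common majorant of these $s$ functions. This does not depend on whether $q_{s+1},\ldots,q_m$ are total.

For a list $P$ of length $s\ge1$, let $L(P)$ be the intersection of the sets $U_{p(Q,e)}$ over all pairs $(Q,e)$ such that $Q$ starts with $P$ and the final level is $s$. Such pairs exist, so $\mu(L(P))\le\varepsilon$. The condition ``the final level is $s$'' is a Boolean combination of enumerable conditions, so $L(P)$ is $\Pi^0_2$ uniformly in $P$. Let $P_s$ be the list of the first $s$ total programs in increasing order, and let
\[
L_s=L(P_s),\qquad A=\bigcup_{s\ge1}L_s.
\]
The list $P_s$ can be found with oracle $\zero''$, so $A$ is $\Sigma^0_3$. Let $X\notin A$ and let $f$ be computable. Some list $P_s$ contains a program for $f$. Since $X\notin L_s$, we have $X\notin U_{p(Q,e)}$ for one of the pairs in the definition of $L_s$, and $p(Q,e)$ computes a majorant of $f$.

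It remains to show that $\mu(L_1\cup\ldots\cup L_m)\le\varepsilon$ for every $m$. (The sets $L_s$ need not grow with $s$.) Fix $\delta>0$. For each $s\le m$ choose a clopen set $W_s$ (a finite set in the discrete case) whose symmetric difference with $L_s$ has measure less than $\delta$. Kleene's fixed point theorem provides a program $e$ that knows $p=p(P_m,e)$ and does the following:
\begin{quote}
\emph{while the level $s$ is positive, enumerate $U_p$ until the part of $W_s$ that is not yet covered has measure less than $\delta$, and then emit a signal.}
\end{quote}
Suppose that the final level is $s\ge1$. Then $(P_m,e)$ is one of the pairs in the definition of $L_s$, so $L_s\subset U_p$ and $\mu(W_s\setminus U_p)<\delta$. This strict inequality is discovered after finitely many steps, and the level goes down, a contradiction.

So the final level is $0$, and a signal was emitted at each of the levels $m,\ldots,1$. Hence $\mu(W_s\setminus U_p)<\delta$ and $\mu(L_s\setminus U_p)<2\delta$ for all $s\le m$, with the same $p$. We get
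\[
\mu(L_1\cup\ldots\cup L_m)\le\mu(U_p)+2m\delta\le\varepsilon+2m\delta,
\]
and $\delta$ can be arbitrarily small.
\end{proof}

Now we derive the theorems. For a finite sequence $\sigma$, we define $C^\sigma$ and $K^\sigma$ using only the computations whose queries are less than $|\sigma|$ and are answered according to $\sigma$. Then $C^g(x)=\min_k C^{g\res k}(x)$, and the same is true for $K$.

\begin{proof}[Proof of Theorem~\ref{th:strings}]
(a) The upper bound is obvious. For the lower bound, given $n$, run the following process, starting with $\sigma=\Lambda$. Search for an extension $\tau$ of $\sigma$ and a description of length less than $n$, not used before, on which the optimal decompressor terminates with oracle $\tau$. When they are found, print the output, replace $\sigma$ by $\tau$, and repeat. Fewer than $2^n$ strings are printed, so all of them have complexity at most $n+O(1)$. Extend the last value of $\sigma$ to a weak majorant $g$ of $f$. Since the last search never ends, every $x$ with $C^g(x)<n$ has been printed. So if the maximum in (a) is less than $n$, then $C(x)\le n+O(1)$.

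(b) The computation that produces $x$ from its shortest $\zero''$-description makes finitely many queries. By Lemma~\ref{lem:can}(a), there is a computable $f$ such that $C^g(x)\le C^{\zero''}(x)+O(1)$ for all $g>f$. If $p$ computes $g$, then $C(x\mid p)\le C^g(x)+O(1)$. So it remains to prove the lower bound in the version with programs.

Apply Lemma~\ref{lem:programs} to the space of strings with unit weights, the sets $U_p=\{x: C(x\mid p)<n\}$ and $\varepsilon=2^n$. We get sets $A_n$ of size at most $2^n$ that are $\zero''$-enumerable uniformly in $n$. Assume that for some computable $f$ we have $C(x\mid p)<n$ for all programs $p$ of majorants of $f$. Then $x\in A_n$, and therefore $C^{\zero''}(x)\le n+O(1)$.

(c) Apply Lemma~\ref{lem:can}(b) to the graphs of the optimal plain and prefix $\Pi^1_1$-decompressors, and let $f_0$ be the maximum of the two resulting functions. While enumerating a graph with an oracle, ignore the pairs that would make it multi-valued or, in the prefix case, would make its domain not prefix-free. We get two oracle decompressors that coincide with the $\Pi^1_1$-decompressors for all $g>f_0$. This gives the upper bounds.

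The lower bounds hold for every $f$. Apply Lemma~\ref{lem:all} to the sets $B_\sigma=\{x: C^\sigma(x)<n\}$ with unit weights. We get uniformly $\Pi^1_1$ sets $A_n$ of size at most $2^n$. If $C^g(x)<n$ for all $g>f$, then $x\in A_n$, and $C^\Pi(x)\le n+O(1)$ by (F3). For prefix complexity use the space of pairs $(x,n)$ with weights $2^{-n}$ and the sets $B_\sigma=\{(x,n): K^\sigma(x)<n\}$. Their measure is at most $1$ by Kraft's inequality, and we conclude in the same way using Lemma~\ref{lem:all} and (F3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sequences}]
Let $D_{c,\sigma}$ be the set of sequences $Y$ such that $K^\sigma(Y\res n)<n-c$ for some $n$. These sets are uniformly effectively open and grow when $\sigma$ is extended. By Kraft's inequality, $\mu(D_{c,\sigma})\le2^{-c}$. A sequence is $c$-random with oracle $g$ if and only if it lies outside $\bigcup_k D_{c,g\res k}$.

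(a) Let $X$ be $3$-random. For a given $c$, let $U_p$ be the union of $D_{c,\sigma}$ over all $\sigma$ such that $p$ returns $\sigma(i)$ on every input $i<|\sigma|$. These $\sigma$ form a chain, so $\mu(U_p)\le2^{-c}$. Lemma~\ref{lem:programs} gives uniformly $\Sigma^0_3$ sets $A_c$ of measure at most $2^{-c}$. By (F2), $X\notin A_c$ for some $c$, and this $c$ has the required property.

Now let $X$ be not $3$-random. Take a Martin-L\"of test with oracle $\zero''$ that covers $X$, answer its queries using Lemma~\ref{lem:can}(a), and trim the result. For every $d$, the original test enumerates some prefix of $X$ after finitely many queries. If these queries are answered correctly, no trimming happens up to and including that moment. So the new test has the following property:
\begin{itemize}
\item[$(*)$] for every $d$ there are a prefix $w$ of $X$ and a computable $f$ such that $w$ is enumerated on input $d$ with every oracle $g>f$.
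\end{itemize}
By (F1), for every $c$ we get a computable $f$ such that $X$ is not $c$-random with any oracle $g>f$.

(b) Apply Lemma~\ref{lem:all} to $B_\sigma=D_{c,\sigma}$. We get uniformly $\Pi^1_1$ sets $A_c$ of measure at most $2^{-c}$. Their intersection $N_0$ is a $\Pi^1_1$ set of measure $0$. If $X$ is $\Pi^1_1$-random, then $X\notin A_c$ for some $c$, so every function has a majorant $g$ such that $X$ is $c$-random with oracle $g$.

If $X$ is not $\Pi^1_1$-random, Lemma~\ref{lem:can}(c) and (F1) give a function $f$ such that $X$ is not Martin-L\"of random with any oracle $g>f$. This proves the equivalence. It also shows that such an $X$ belongs to all $A_c$. So $N_0$ is exactly the set of sequences that are not $\Pi^1_1$-random. (We recover the known fact that there is a largest $\Pi^1_1$ null set; see~\cite{hn}.) Applying Lemma~\ref{lem:can}(c) to $N_0$, we get one function $f_0$ that works for all $X$.
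\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:prefixes}]
Let $H_{c,n}$ be the set of sequences $Y$ such that $C(Y\res n)<n-c$. These sets are uniformly effectively open, $\mu(H_{c,n})\le2^{-c}$, and $n\in G_c(X)$ means that $X\notin H_{c,n}$.

For the ``only if'' part of (a), apply Lemma~\ref{lem:programs} to $U_p=H_{c,p}$. By (F2), a $3$-random sequence lies outside the resulting set for some $c$.

For the ``only if'' part of (b), let $B_\sigma$, for $\sigma$ of length $k$, be the intersection of $H_{c,n}$ over all $n$ whose binary digits, starting from the lowest one, begin with $0^{\sigma(0)}1\ldots0^{\sigma(k-1)}1$. These sets satisfy the assumptions of Lemma~\ref{lem:all} with $\varepsilon=2^{-c}$. The condition $X\notin\bigcup_kB_{g\res k}$ says precisely that $z(g)$ is a limit point of $G_c(X)$. The intersection over all $c$ of the sets provided by the lemma is a $\Pi^1_1$ null set, so a $\Pi^1_1$-random sequence lies outside one of them.

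For the ``if'' parts we need a simple observation. Fix a test and a family of partial functions $g_n$ computable uniformly in $n$. Assume that $g_n$ is total and that the test, on input $d\ge2$ and with oracle $g_n$, enumerates a prefix of $X$ of length at most $n$. Then
\[
C(X\res n)\le n-d+O(\log d),
\]
where the constant depends only on the test and the family. Indeed, at most $2^{n-d}$ strings of length $n$ have an enumerated prefix. We describe $X\res n$ by a self-delimiting code of $d$ followed by the ordinal number of $X\res n$ in the enumeration of these strings, written with exactly $n-d$ bits. This description determines $n$, and hence $g_n$. Thus for every $c$ there is $d$ such that the assumption of the observation implies $n\notin G_c(X)$.

Let $X$ be not $3$-random. Take the test with property $(*)$, and let $g_n$ be the partial function computed by program $n$. Given $c$, choose $d$ as above, and then $w$ and $f$ as in~$(*)$. Increase $f(0)$ so that none of the finitely many programs $n<|w|$ computes a majorant of~$f$. Now the observation applies to every program $n$ that computes a majorant of $f$, so $G_c(X)$ contains no such program.

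Finally, let $X$ be not $\Pi^1_1$-random. Take the test and the function $f$ from Lemma~\ref{lem:can}(c) for a $\Pi^1_1$ null set containing $X$. If the binary digits of $n$, starting from the lowest one, are $0^{a_0}1\ldots0^{a_{k-1}}1$ followed by zeros, let $g_n$ take the values $a_0,\ldots,a_{k-1},0,0,\ldots$ Given $c$, choose $d$ as above. For every $g>f$, the test on input $d$ enumerates some prefix $w$ of $X$ using a finite part of $g$. If $n$ shares sufficiently many lowest digits with $z(g)$, then $g_n$ agrees with $g$ on this part. For such $n$ we also have $n\ge|w|$, because $z(g)$ has infinitely many ones. By the observation, none of these $n$ belongs to $G_c(X)$. So $z(g)$ is not a limit point of $G_c(X)$, for any $c$ and any $g>f$.
\end{proof}

\end{document}
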